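# Linear Equivalence and Memory of Non-Linear Random Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the full $N\times N$ covariance matrix of the state of a non-linear recurrent network with fixed random weights, driven by high-dimensional white input. It agrees with the covariance of a linear network that has the same weights and additional independent noise. The error is $O(1)$ in Frobenius norm, while the matrix itself has norm of order $\sqrt N$. The result holds for every recurrent gain, including the chaotic phase, and up to times exponential in $N$. This proves the linear-equivalence ansatz, so far supported by non-rigorous methods, for the standard discrete-time network. As a consequence we obtain the exact asymptotic memory curve and memory capacity of non-linear echo state networks that are read out from all their neurons.

## 1 Introduction

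Recurrent networks with random weights are the starting point for training sequence models, and in reservoir computing they are the model itself: only a linear readout of the state is learned [1]. What such a readout can achieve is decided by the covariance of the state and by its covariance with the target, both taken at *fixed* weights. How do these matrices depend on the weights? In particular, how much of its past input can a network recall [2]?

For linear networks the covariance solves a Lyapunov equation, and these questions have precise answers [3, 4, 5]. For non-linear networks, mean-field theory describes a typical single neuron [6, 7], and this is not enough. Correlations between distinct neurons are of order $N^{-1/2}$, but there are $N^2$ of them, and they affect the spectrum and the inverse of the covariance at leading order.

Shen and Hu [8] proposed that the whole covariance matrix is that of a *linear* network with the same couplings, driven by independent noise. Clark [9] derived this ansatz by the cavity method; see also [10]. To our knowledge it has not been proved. The difficulty is that the same weights are reused at every step, and that in the chaotic phase trajectories separate exponentially fast, so that pathwise error estimates break down after $O(\log N)$ steps.

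We resolve this problem for the input-driven discrete-time network used in machine learning. Our **main contributions** are:

- We prove linear equivalence for the equal-time, lagged and input–state covariances, with Frobenius error $O(1)$. The result holds for all gains, for any non-zero drive, and for all times between $C\log N$ and $e^{cN}$. Under an explicit condition, which still allows chaos, it holds for all later times and in the stationary state.
- We show that the same matrix describes the time average along a single trajectory of length $T\gg N\log N$.
- We compute the limiting covariance spectrum, memory curve and memory capacity of the non-linear network from one scalar recursion.

### Related works

**Mean-field theory –** The transition to chaos was found in [6], and in [7] for the driven discrete-time model. Rigorous mean-field limits [11, 12] describe the empirical law of single-neuron trajectories over a fixed horizon. Covariance spectra of linear networks are studied in [13, 14], and the dimension of non-linear activity is computed by the cavity method in [15].

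**Memory –** Jaeger [2] showed that the memory capacity is at most $N$, and a trade-off between memory and non-linearity was identified in [16]. Mean-field calculations for non-linear networks treat readouts from a vanishing fraction of the neurons [17, 18, 19].

**Feed-forward linearization –** Replacing a non-linearity by a gain plus independent noise is familiar from deep random features [20, 21]. The closest rigorous statement is [22, Theorem 4.4], which linearizes population covariances in Frobenius norm for two layers with possibly correlated weights. A recurrent network has one tied weight matrix and unbounded depth.

## 2 Setting

We consider the network
$$z_t=Jh_{t-1}+Uu_t+\eta\,\xi_t,\qquad h_t=\varphi(z_t)\in\mathbb R^N,\qquad h_0=0,\tag{1}$$
with inputs $u_t\in\mathbb R^d$, internal noise $\xi_t\in\mathbb R^N$, and $\varphi$ applied entrywise.

**Assumption 2.1 (Weights & inputs).** The entries $J_{ij}\sim\mathcal N(0,g^2/N)$ and $U_{ij}\sim\mathcal N(0,a^2/d)$ and the standard Gaussian vectors $u_t,\xi_t$ are all independent. The parameters $g>0$ and $a,\eta\ge0$ are fixed, and $\sigma^2:=a^2+\eta^2>0$.

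**Assumption 2.2 (Activation).** The function $\varphi$ is odd, smooth and bounded, with bounded derivatives of each order. With $Z\sim\mathcal N(0,1)$, every orbit of
$$V(v):=\sigma^2+g^2\,\mathbb E\varphi(\sqrt vZ)^2,\qquad v\ge0,$$
converges to the same fixed point $v_*$, and $|V'(v_*)|<1$.

**Assumption 2.3 (Proportional regime).** $N\to\infty$ and $d/N\to\alpha\in(0,\infty)$.

**Remark 2.4.** The condition on $V$ holds for all $g,\sigma$ if $\varphi$ is non-decreasing and concave on $[0,\infty)$, as are $\tanh$ and $\operatorname{erf}$. Indeed, $V$ is then bounded and non-decreasing and $V(v)/v$ is strictly decreasing. Moreover, $0\le z\varphi'(z)\le\varphi(z)$ for $z\geq0$ gives $0\le V'(v_*)\le1-\sigma^2/v_*$.

**Definition 2.5 (Equivalent linear network).** Let
$$q:=\mathbb E\varphi(\sqrt{v_*}Z)^2,\qquad \kappa:=\mathbb E\varphi'(\sqrt{v_*}Z),\qquad s^2:=q-\kappa^2v_*,\qquad\theta:=g^2\kappa^2 .$$
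The equivalent linear network is (1) with $\varphi(z_t)$ replaced by $\kappa z_t+s\xi_t'$, where $\xi'_t$ is fresh standard Gaussian noise. Its stationary covariance is
$$\Omega^{\rm lin}:=\sum_{k\ge0}A^k(\kappa^2\Sigma+s^2I)(A^k)^\top,\qquad A:=\kappa J,\qquad \Sigma:=UU^\top+\eta^2I.\tag{2}$$

Gaussian integration by parts and Cauchy–Schwarz give $s^2\ge0$, strictly if $\kappa\neq0$. Hence $\theta\le g^2q/v_*=1-\sigma^2/v_*<1$ for every gain.

### Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\circ$ for the entrywise product. The bracket $\langle\cdot\rangle$ is the average of the entries of a vector, or the normalized trace of a matrix. Expectations $\mathbb E$ are taken at fixed weights; $\mathbf P$ and $\mathbf E$ refer to the weights. Constants $C,c>0$ and $\rho\in(0,1)$ depend only on $\varphi,g,a,\eta,\alpha$ and may change from line to line. Throughout, $N$ is sufficiently large.

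## 3 Population covariance of recurrent networks

**Theorem 3.1.** *Under Assumptions 2.1–2.3, the following holds with probability at least $1-e^{-cN}$ over the weights. The series (2) converges, and for all integers $t,\ell$ with $C\log N\le t\le t+\ell\le e^{cN}$,*
$$\big\|\mathbb E\,h_{t+\ell}h_t^\top-A^\ell\,\Omega^{\rm lin}\big\|_F+\big\|\mathbb E\,h_{t+\ell}u_t^\top-\kappa A^\ell U\big\|_F\le C.\tag{3}$$
*If in addition*
$$2g\,\sup_x|\mathbb E\varphi'(x+\sigma Z)|<1,\tag{4}$$
*then (3) holds for all $t\ge C\log N$, all $\ell\geq0$ and every initial state, and hence under every stationary law.*

**Corollary 3.2 (Single trajectory).** *On the same event, for $t\ge C\log N$ and $t+T\le e^{cN}$,*
$$\mathbb E\,\Big\|\frac1T\sum_{j=t+1}^{t+T}h_jh_j^\top-\Omega^{\rm lin}\Big\|_F^2\le C\Big(1+\frac{N^2\log N}{T}\Big).$$

**Remark 3.3 (Relation to previous results).**

(a) Equation (3) is the discrete-time form of the ansatz of [8, 9]. It determines the entries with root-mean-square error $O(1/N)$, which is below their size $N^{-1/2}$.

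(b) No contraction or echo state property is assumed. The mean-field criterion for chaos is $g^2\mathbb E\varphi'(\sqrt{v_*}Z)^2>1$ [7], and the theorem holds on both sides of it. Even (4) is compatible with this criterion. For $\varphi(x)=\tanh(rx)$ it holds whenever $g<\sigma\sqrt{\pi/8}$, while $\mathbb E\varphi'(\sqrt{v_*}Z)^2\to\infty$ as $r\to\infty$.

(c) An error of order one is present even without recurrence. For $J=0$, $a>0$ and $\varphi=\sin$, the $i$-th diagonal entry of $\mathbb Eh_th_t^\top-\Omega^{\rm lin}$ is, to first order, $(e^{-2\sigma^2}-e^{-\sigma^2})(\Sigma_{ii}-\sigma^2)$. This has size $N^{-1/2}$.

### 3.1 Proof of Theorem 3.1

The complete proof is in Appendix A. It has four steps.

**Flat products:** Products of $J$ with diagonal matrices close to $\kappa I$ decay exponentially. Their Gram matrices have an almost constant diagonal and small off-diagonal entries. These estimates hold simultaneously for all choices of the diagonal matrices, so they apply to states that depend on $J$ in an arbitrary way.

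**Forecasts:** We reveal the drive continuously, as a Brownian motion. At each instant we forecast all future states by iterating a mean-field map on the actual weights. By flatness, the Itô correction cancels against the heat equation, and each forecast is a martingale up to a drift of Euclidean norm $O(1)$.

**Regeneration:** The mean-field map contracts near its fixed point because $\theta<1$, whether or not trajectories contract. We show that once long-range forecasts lie near this fixed point, they continue to do so for an exponentially long time. The drifts are then summable over the forecast horizon.

**Covariance forecasts:** A matrix recursion forecasts the covariance that remains to be revealed. It compensates the quadratic variation of the state forecast up to $O(1)$, and at long range it converges to $\Omega^{\rm lin}$.

Telescoping along a stable mean-field flow is a known route to time-uniform propagation of chaos [23]. Revealing Gaussian randomness continuously is the device behind stochastic localization [24] and the dynamical approach to the TAP equations [25]. Here these ideas are applied to an $N$-dimensional flow at fixed disorder.

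## 4 Memory of echo state networks

Let $\Omega_t:=\mathbb Eh_th_t^\top$. As in [2], with vector inputs, the memory function and memory capacity are
$$\mathsf{MF}_t(k):=1-\frac1d\min_{W\in\mathbb R^{d\times N}}\mathbb E|u_{t-k}-Wh_t|^2,\qquad \mathsf{MC}_t:=d\sum_{k=0}^{t-1}\mathsf{MF}_t(k).$$

**Definition 4.1 (Memory recursion).** Put $\omega:=\kappa^2a^2$ and $\nu:=\kappa^2\eta^2+s^2$. Given $\lambda\ge0$ and $x_0>0$, set $y_0:=\lambda x_0$ and
$$y_{k+1}=y_k+\nu x_k+\frac{\alpha\omega x_k}{\alpha+\omega x_k},\qquad x_{k+1}=\theta\,x_k\,y_{k+1}.\tag{5}$$

**Theorem 4.2.** *Suppose Assumptions 2.1–2.3 hold and $\kappa\ne0$. For each $\lambda\ge0$ there is exactly one $x_0>0$ for which $y_k\to1$. Denote the resulting sequence by $x_k(\lambda)$. If $2C\log N\le t\le e^{cN}$, with $C,c$ from Theorem 3.1, the following limits hold in probability over the weights.*

*(a) For $\lambda>0$, $\ \langle(\Omega_t+\lambda)^{-1}\rangle\to x_0(\lambda)$.*

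*(b) For each fixed $k\ge0$,*
$$\mathsf{MF}_t(k)\to\frac{\omega x_k(0)}{\alpha+\omega x_k(0)},\qquad\text{and}\qquad\frac{\mathsf{MC}_t}N\to1-\nu\sum_{j\ge0}x_j(0).$$

*(c) The participation ratio satisfies*
$$\frac{\langle\Omega_t\rangle^2}{\langle\Omega_t^2\rangle}\to\frac{1-\theta^2}{1+\omega^2/(\alpha q^2)} .$$

### 4.1 Proof of Theorem 4.2

Theorem 3.1 reduces all three statements to the linear network. The relevant limiting traces do not change if each lag is given independent weights. The anisotropic Marchenko–Pastur law then removes one lag at a time, which produces (5). Appendix B gives the details.

### 4.2 Discussion of Theorem 4.2

At $\lambda=0$, the condition $y_k\to1$ is a conservation law. Of the $N$ dimensions of the state, a fraction $\alpha\,\mathsf{MF}(k)$ stores the input at lag $k$, and a fraction $\nu x_k$ stores noise of the same age. Since $\nu\ge s^2>0$, the non-linearity costs a positive fraction of the capacity even when $\eta=0$. This quantifies the trade-off of [16] in the proportional regime.

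For $a>0$, the limiting memory curve decays at the rate $\lim_k x_{k+1}/x_k=\theta\le1-\sigma^2/v_*$. It depends on $\varphi$ only through $\kappa$ and $s$. The quantity $\mathbb E\varphi'(\sqrt{v_*}Z)^2$, which locates the edge of chaos, does not appear.

## 5 Concluding remarks

**Chaos and forgetting —** A chaotic network is sensitive to its past along a fixed input sequence. Its conditional means nevertheless forget the past exponentially fast, and this is the stability that second-order statistics require.

**Limitations —** We treat discrete time, smooth odd activations and a non-zero white drive. We do not prove the ansatz for continuous-time or undriven networks, nor do we cover a strong low-dimensional input. When (4) fails, we make no claim about times beyond $e^{cN}$.

## References

[1] H. Jaeger. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

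[2] H. Jaeger. Short term memory in echo state networks. GMD Report 152, 2002.

[3] O. White, D. Lee, H. Sompolinsky. Short-term memory in orthogonal neural networks. *Phys. Rev. Lett.*, 2004.

[4] S. Ganguli, D. Huh, H. Sompolinsky. Memory traces in dynamical systems. *PNAS*, 2008.

[5] R. Couillet, G. Wainrib, H. Sevi, H. Tiomoko Ali. The asymptotic performance of linear echo state neural networks. *JMLR*, 2016.

[6] H. Sompolinsky, A. Crisanti, H.-J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.*, 1988.

[7] L. Molgedey, J. Schuchhardt, H. G. Schuster. Suppressing chaos in neural networks by noise. *Phys. Rev. Lett.*, 1992.

[8] X. Shen, Y. Hu. Covariance spectrum in nonlinear recurrent neural networks. Preprint, 2025.

[9] D. G. Clark. Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489, 2026.

[10] A. J. Wakhloo. Solution of a large nonlinear recurrent neural network at fixed connectivity. Preprint, 2026.

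[11] G. Ben Arous, A. Guionnet. Large deviations for Langevin spin glass dynamics. *Probab. Theory Relat. Fields*, 1995.

[12] O. Moynot, M. Samuelides. Large deviations and mean-field theory for asymmetric random recurrent neural networks. *Probab. Theory Relat. Fields*, 2002.

[13] Y. Hu, H. Sompolinsky. The spectrum of covariance matrices of randomly connected recurrent neuronal networks with linear dynamics. *PLoS Comput. Biol.*, 2022.

[14] J. A. Zavatone-Veth. Stationary covariance spectra of discrete-time non-normal random recurrent dynamics. arXiv:2606.31944, 2026.

[15] D. G. Clark, L. F. Abbott, A. Litwin-Kumar. Dimension of activity in random neural networks. *Phys. Rev. Lett.*, 2023.

[16] J. Dambre, D. Verstraeten, B. Schrauwen, S. Massar. Information processing capacity of dynamical systems. *Sci. Rep.*, 2012.

[17] T. Toyoizumi, L. F. Abbott. Beyond the edge of chaos: amplification and temporal integration by recurrent networks in the chaotic regime. *Phys. Rev. E*, 2011.

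[18] J. Schuecker, S. Goedeke, M. Helias. Optimal sequence memory in driven random networks. *Phys. Rev. X*, 2018.

[19] S. Takasu, T. Aoyagi. Neuronal correlations shape the scaling behavior of memory capacity and nonlinear computational capability of reservoir recurrent neural networks. Preprint, 2025.

[20] H. Cui, F. Krzakala, L. Zdeborová. Bayes-optimal learning of deep random networks of extensive-width. *ICML*, 2023.

[21] D. Schröder, H. Cui, D. Dmitriev, B. Loureiro. Deterministic equivalent and error universality of deep random features learning. *ICML*, 2023.

[22] D. Schröder, D. Dmitriev, H. Cui, B. Loureiro. Asymptotics of learning with deep structured (random) features. arXiv:2402.13999, 2024.

[23] F. Delarue, A. Tse. Uniform in time weak propagation of chaos on the torus. Preprint, 2021.

[24] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

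[25] A. Adhikari, C. Brennecke, P. von Soosten, H.-T. Yau. Dynamical approach to the TAP equations for the Sherrington–Kirkpatrick model. *J. Stat. Phys.*, 2021.

[26] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[27] Z. D. Bai, Y. Q. Yin. Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang. *Probab. Theory Relat. Fields*, 1986.

[28] J. Mingo, R. Speicher. *Free Probability and Random Matrices*. Springer, 2017.

[29] F. Rubio, X. Mestre. Spectral convergence for a general class of random matrices. *Statist. Probab. Lett.*, 2011.

## Appendix A. Linear equivalence

A *test function* is a bounded smooth function with bounded derivatives of each order. For a test function $\psi$ on $\mathbb R$, put $\psi_v(m):=\mathbb E\psi(m+\sqrt vZ)$. Define
$$\chi(m,v):=(\varphi^2)_v(m)-\varphi_v(m)^2,\qquad \Lambda(m,v):=\chi(m,v)-v\,\varphi_v'(m)^2 .$$
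For $\mathcal L:=\frac12\partial_m^2-\partial_v$, the heat equation gives
$$\mathcal L\psi_v=0,\qquad\mathcal L\chi=-(\varphi_v')^2,\qquad\mathcal L\Lambda=-v(\varphi_v'')^2.\tag{6}$$
All forecast variances below lie in $[0,v_{\max}]$, where $v_{\max}:=\sigma^2+g^2\|\varphi\|_\infty^2$. For bounded $v$, the functions above are test functions of $(m,v)$. Fix $b\ge1$ bounding $|\varphi'|$ and $|\Lambda|$. We repeatedly absorb polynomial factors in $k$ into $C\rho^k$ by enlarging $C$ and $\rho$.

### A.1 Flat products

We use Gaussian concentration [26] in the following form. If $f$ is $\zeta$-Lipschitz in Frobenius norm on a set $\mathcal G$ of weights $(J,U)$, and $\mathbf P(\mathcal G,\ f\le x)\ge1/4$, then
$$\mathbf P(\mathcal G,\ f>x+\zeta y)\le4e^{-cNy^2}.\tag{7}$$
This holds because the two events are at distance at least $y$ and the entries have variance $O(1/N)$.

**Lemma A.1.** *There are $p\in\mathbb N$ and $\varepsilon_0>0$, with $|V'(v_*)|^p\le1/4$ and $\theta+2g^2b\varepsilon_0<1$, such that the following event $\mathcal G$ has probability at least $1-e^{-cN}$: $\|J\|\le3g$, $\|U\|\le C$, and*
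$$\|JD_p\cdots JD_1\|\le1/4$$
*for all diagonal $D_j$ with $\|D_j\|\le b$ and $\langle|D_j-\kappa|\rangle\le2\varepsilon_0$.*

*Proof.* The bounds on $\|J\|$ and $\|U\|$ are standard. By [27], $\limsup_N\|J^j\|\le(j+1)g^j$ almost surely for each fixed $j$. Applying (7) on $\{\|J\|\le3g\}$, we get $\|J^j\|\le(j+2)g^j$ for all $j\le p$, with probability $1-e^{-cN}$.

Let $1\le j\le p$ and let $x,y$ be unit vectors. By orthogonal invariance, $x^\top J^jy$ has mean $x^\top y\,\mathbf E\langle J^j\rangle=o(1)$. By the Gaussian Poincaré inequality its variance is $O(1/N)$. Now apply (7) and a union bound over $1/4$-nets of all coordinate spheres of dimension at most $\delta N$. These nets have $e^{CN\delta\log(1/\delta)}$ points in total. Hence, for fixed small $\delta$ and with probability $1-e^{-cN}$, every submatrix of $J^j$ with at most $\delta N$ rows and columns has norm at most $C_p\sqrt{\delta\log(1/\delta)}$.

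Take $\delta=\sqrt{2\varepsilon_0}$ and write $D_j=\kappa+E_j+E_j'$. Here $\|E_j'\|\le\delta$, while $E_j$ has at most $\delta N$ non-zero entries and $\|E_j\|\le2b$. Expand the product.

- The terms with no $E'$ and at most one $E$ have total norm at most $(p+2)\theta^{p/2}+2bg\,p(p+2)^2\theta^{(p-1)/2}$. This is below $1/8$ for large $p$.
- Every other term contains a factor $E'_i$ or a factor $E_iJ^jE_{i'}$ with $j\ge1$. For fixed $p$, their total norm is below $1/8$ once $\varepsilon_0$ is small. ∎

Let $T_2$ be a constant, to be fixed in Lemma A.5. A sequence of diagonal matrices is *admissible* if all of them satisfy $\|D_j\|\le b$, and all but at most $T_2$ of them satisfy $\langle|D_j-\kappa|\rangle\le\varepsilon_0$. Cutting such a sequence into blocks of length $p$ gives, on $\mathcal G$,
$$\|JD_k\cdots JD_1\|\le C\rho^k.\tag{8}$$
This remains true if one entry of each $D_j$ is set to zero. Taking $D_j=\kappa I$ gives $\|A^k\|\le C\rho^k$, so (2) converges and $\|\Omega^{\rm lin}\|\le C$.

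A *word* is a matrix
$$M=(JD_k\cdots JD_1)\,\Theta\,(JD'_l\cdots JD'_1)^\top,\qquad k,l\ge0,\quad\Theta\in\{I,\Sigma\},$$
in which both sequences are admissible. Its *mean* is $\mu(M):=0$ if $k\ne l$, and $\mu(M):=\vartheta\prod_{j\le k}g^2\langle D_jD_j'\rangle$ if $k=l$. Here $\vartheta=1$ for $\Theta=I$ and $\vartheta=\sigma^2$ for $\Theta=\Sigma$. For non-exceptional factors,
$$g^2\langle|D_iD'_j|\rangle\le\theta+2g^2b\varepsilon_0\le\rho^2,\tag{9}$$
so $|\mu(M)|\le C\rho^{k+l}$. We measure flatness by the norm
$$\|M\|_\flat:=\Big(\sum_iM_{ii}^2\Big)^{1/2}+\Big(\sum_{i\ne j}M_{ij}^4\Big)^{1/4}\le2\|M\|_F .$$

**Lemma A.2.** *With probability at least $1-e^{-cN}$, all words simultaneously satisfy*
$$\|M-\mu(M)I\|_\flat\le C\rho^{k+l}.$$

*Proof.* First fix deterministic $D_j,D_j'$, and put $\zeta:=(k+l+1)\rho^{k+l}$. Telescoping over the occurrences of $J$ and $U$ and using (8) shows that $M$ is $C\zeta$-Lipschitz on $\mathcal G$ in Frobenius norm.

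*Off-diagonal entries.* Let $E$ be the diagonal matrix that flips the sign of coordinate $i$. The map $(J,U)\mapsto(EJE,EU)$ preserves $\mathbf P$ and $\mathcal G$, and it flips the sign of $M_{ij}$ for $j\ne i$. Thus (7) applies to $\pm M_{ij}$ with $x=0$, and $\mathbf E[M_{ij}^4\mathbf 1_{\mathcal G}]\le C\zeta^4/N^2$.

*Diagonal entries.* Write $\approx$ for equality up to an error whose $L^2(\mathbf 1_{\mathcal G}\,d\mathbf P)$ norm is at most $C\zeta/\sqrt N$. Let $J_i$ be the $i$-th row of $J$, and let $\tilde D_j$ be $D_j$ with its $i$-th entry set to zero. The matrix $X:=\tilde D_kJ\cdots J\tilde D_1$ does not depend on $J_i$. For $k\ge1$, telescoping from the left gives
$$e_i^\top JD_k\cdots JD_1=J_iX+\sum_{j=1}^k\big(J_i\tilde D_kJ\cdots\tilde D_{j+1}Je_i\big)\,(D_j)_{ii}\,e_i^\top JD_{j-1}\cdots JD_1,$$
where the bracket is $J_{ii}$ for $j=k$. Each bracket equals $J_iy$ for a vector $y$ that is independent of $J_i$ and satisfies $|y|\le C\rho^{k-j}$ on $\mathcal G$. We bound $\mathbf 1_{\mathcal G}$ by the indicator of this last inequality and integrate over $J_i$. The sum then has $L^2$ norm at most $Ck\rho^k/\sqrt N$.

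If $k\ge1$ and $l=0$, this gives $M_{ii}\approx J_iX\Theta e_i\approx0$, and the case $k=0$, $l\ge1$ is symmetric. If $k=l=0$, then $\Theta_{ii}\approx\vartheta$. If $k,l\ge1$, define $X'$ from the $D_j'$ in the same way, and let $M^-$ be the word with $JD_k$ and $JD_l'$ removed. Then
$$M_{ii}\approx J_iX\Theta X'^\top J_i^\top\approx g^2\langle X\Theta X'^\top\rangle\approx g^2\langle D_kM^-D_l'\rangle .$$
The second step is the variance bound for a Gaussian quadratic form. In the third, the two matrices have norm at most $C\rho^{k+l}$ and their difference has rank at most $k+l$. The last trace involves only the diagonal of $M^-$. Induction using (9) therefore gives
$$\mathbf E[(M_{ii}-\mu(M))^2\mathbf 1_{\mathcal G}]\le C(k+l+1)^2\zeta^2/N.$$

*Uniformity.* We have shown that $f:=\|M-\mu(M)I\|_\flat$ satisfies $\mathbf E[f\mathbf 1_{\mathcal G}]\le C(k+l+1)\zeta$. By Markov's inequality and (7), for every $C_1$ there is $C$ such that
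$$\mathbf P\big(\mathcal G,\ f>C(k+l+1)\zeta\big)\le e^{-C_1N(k+l+1)}.$$
Once the exceptional positions are chosen, each diagonal matrix ranges over a polytope. At a vertex, all entries but at most one lie in $\{-b,\kappa,b\}$, so there are at most $e^{CN}$ vertices. The matrix $M-\mu(M)I$ is linear in each $D_j$ and each $D'_j$ separately, so $f$ is maximized at vertices. A union bound over positions, vertices, $\Theta$, $k$ and $l$ completes the proof. ∎

For the rest of Appendix A, the weights are fixed in $\mathcal G$ and satisfy Lemma A.2.

### A.2 Forecasts

For $S=(m,v)\in\mathbb R^N\times[0,\infty)$, with functions applied entrywise in $m$, define
$$\Psi(S):=\big(J\varphi_v(m),\ \sigma^2+g^2\langle\chi(m,v)\rangle\big),\qquad K(S):=\operatorname{diag}\varphi_v'(m).$$
We use the norm $|S|_N^2:=|m|^2/N+v^2$. Since $\Psi(0,v)=(0,V(v))$, the point $S_*:=(0,v_*)$ is fixed. Let $\mathcal B$ be the closed ball of radius $\varepsilon$ around it.

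**Lemma A.3.** *We have $\|D\Psi\|\le C$ everywhere. If $\varepsilon$ is small enough, then for all $S\in\mathcal B$ and $j,k\ge0$,*
$$|\Psi^kS-S_*|_N\le C\rho^k,\qquad\|D\Psi^k(\Psi^jS)\|\le C\rho^k,\qquad\langle|K(\Psi^kS)-\kappa|\rangle\le\varepsilon_0 .$$
*These constants do not depend on $T_2$.*

*Proof.* The derivative is
$$D\Psi(\dot m,\dot v)=\big(JK\dot m+\tfrac12J\varphi_v''(m)\dot v,\ \ g^2\langle\partial_m\chi\circ\dot m\rangle+g^2\langle\partial_v\chi\rangle\dot v\big),$$
which is bounded. As $\varphi$ is odd, $\varphi_v''$ and $\partial_m\chi$ vanish at $m=0$. So at distance $r$ from $S_*$ we have $D\Psi=\operatorname{diag}(JK,V'(v_*))+O(r)$ and $\langle|K-\kappa|\rangle\le Cr$.

The first $p$ iterates of $S\in\mathcal B$ stay within $C^p\varepsilon$ of $S_*$. For small $\varepsilon$, Lemma A.1 therefore gives $\|D\Psi^p\|\le1/2$ on the convex set $\mathcal B$. Hence $\Psi^p$ contracts $\mathcal B$ into itself, and all three claims follow. ∎

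Realize the drive as $(u_t,\xi_t)=\beta(t)-\beta(t-1)$, where $\beta$ is a Brownian motion in $\mathbb R^{d+N}$ with filtration $(\mathcal F_\tau)$. Let $R:=(U,\eta I)$, so that $RR^\top=\Sigma$. For real $\tau\ge0$ we always write $n:=\lfloor\tau\rfloor+1$. The *forecasts* $S_k(\tau)=(m_k,v_k)$, $k\ge n$, are
$$S_n:=\big(Jh_{n-1}+R(\beta(\tau)-\beta(n-1)),\ \sigma^2(n-\tau)\big),\qquad S_{k+1}:=\Psi(S_k).$$
Since $\Psi(z_n,0)=(Jh_n,\sigma^2)$, each $S_k$ is a continuous Itô process on $[0,k]$, with terminal value $(z_k,0)$. Set
$$K_k:=K(S_k),\qquad \Pi_{kj}:=JK_{k-1}\cdots JK_j,\qquad B_k:=\Pi_{kn}R,\qquad\Gamma_{kj}:=B_kB_j^\top,$$
$$\gamma_k:=\sigma^2\prod_{j=n}^{k-1}g^2\langle K_j^2\rangle,\qquad w_k:=\rho^{k-n},$$
with $\Pi_{kk}=I$. Below, $O(\cdot)$ refers to the Euclidean norm for vectors and to the Frobenius norm for matrices.

Call $\tau$ *good* if $S_{n+T_0}(\tau)\in\mathcal B$, where $T_0<T_2$ is also fixed in Lemma A.5. At a good time, Lemma A.3 shows that $(K_j)_{j\ge n}$ has at most $T_0$ exceptional members.

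**Lemma A.4.** *Let $f(m,v)$ be a test function. Whenever $\tau$ is good or $k-n\le T_2$,*
$$df(S_k)=\big[\gamma_k\,\mathcal Lf(S_k)+O(w_k)\big]d\tau+\big[\operatorname{diag}(\partial_mf(S_k))\,B_k+O(w_k)\big]d\beta.\tag{10}$$

*Proof.* In both cases $K_n,\dots,K_{k-1}$ is admissible, and $\|D\Psi^{i-j}(S_j)\|\le C\rho^{i-j}$ for $n\le j\le i\le k$. Write
$$dS_k=\big(H_k\,d\beta,\ \pi_k^\top d\beta\big)+\big(\Delta_k-(0,\gamma_k)\big)d\tau,$$
so that $H_n=R$, $\pi_n=0$ and $\Delta_n=0$.

*Diffusion.* For every $y$ we have $(H_ky,\pi_k^\top y)=D\Psi^{k-n}(Ry,0)$. Hence $\|H_k\|\le Cw_k$ and $|\pi_k|\le Cw_k/\sqrt N$. Moreover,
$$H_{k+1}=JK_kH_k+\tfrac12J\varphi''_{v_k}(m_k)\pi_k^\top=JK_kH_k+O(w_k).$$
By (8), $H_k=B_k+O(w_k)$. This gives the diffusion coefficient in (10). Since $\Gamma_{kk}$ is a word with mean $\gamma_k$, Lemma A.2 also shows that the diagonal of $H_kH_k^\top$ is $\gamma_k\mathbf 1+O(w_k)$.

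*Drift.* In Itô's formula, the terms $\partial_m\partial_vf\circ(H_k\pi_k)$ and $\frac12\partial_v^2f\,|\pi_k|^2$ are $O(w_k)$. The drift of $f(S_k)$ is therefore
$$Df(S_k)\Delta_k+\gamma_k\mathcal Lf(S_k)+O(w_k).\tag{11}$$
Apply this to $f=\varphi_v$ and $f=\chi$. By (6), the middle term contributes $(0,-\gamma_kg^2\langle K_k^2\rangle)=(0,-\gamma_{k+1})$ to the drift of $S_{k+1}$. Thus
$$|\Delta_{k+1}-D\Psi(S_k)\Delta_k|_N\le Cw_k/\sqrt N .$$
Summing this recursion gives $|\Delta_k|_N\le Cw_k/\sqrt N$. Hence the first term of (11) is $O(w_k)$. ∎

### A.3 Regeneration

**Lemma A.5.** *There are constants $T_0,T_1,T_2$ such that time $0$ is good and the following holds. If an integer time $t_0$ is good, then, with probability at least $1-e^{-cN}$ given $\mathcal F_{t_0}$, all $\tau\in[t_0+T_1,\ t_0+2e^{cN}]$ are good.*

*Proof.* We start with a scalar claim. For each $\delta>0$ there are $\delta'>0$ and finitely many test functions $\psi$ with the following property. If a probability measure $\mathsf p$ on $\mathbb R$ and $v\in[0,v_{\max}]$ satisfy $|\int\psi_v\,d\mathsf p-\psi_{v_*}(0)|\le\delta'$ for each of these $\psi$, then
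$$\Big|\int(\varphi^2)_v\,d\mathsf p-q\Big|\le\delta,\qquad\int\varphi_v^2\,d\mathsf p\le\Big(1-\frac v{v_*}\Big)q+\delta.\tag{12}$$

Suppose not. Using a countable convergence-determining family of test functions, we find pairs $(\mathsf p_j,v_j)$ that violate (12), with $v_j\to v$ and $\mathsf p_j*\mathcal N(0,v_j)\Rightarrow\mathcal N(0,v_*)$. The first integral in (12) then tends to $q$. Characteristic functions show that $v\le v_*$ and $\mathsf p_j\Rightarrow\mathcal N(0,v_*-v)$. So the second integral tends to $\mathbb E\varphi(Z_1)\varphi(Z_2)$, where $Z_1,Z_2$ are centered Gaussians with variance $v_*$ and correlation $1-v/v_*$. By Mehler's formula and $\mathbb E\varphi(Z_1)=0$, this is at most $(1-v/v_*)q$. This is a contradiction, and the claim follows.

Next, suppose that at time $\tau$ the bounds (12) hold for $v=v_k$ and the empirical measure of the entries of $m_k$, for all $n\le k\le n+T_0$. Put $Y_k:=g^2\langle\varphi_{v_k}(m_k)^2\rangle$. The definition of $\Psi$ and $g^2q=v_*-\sigma^2$ give
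$$\frac{|m_{k+1}|^2}N\le9Y_k,\qquad|v_*-v_{k+1}-Y_k|\le g^2\delta,\qquad Y_{k+1}\le\Big(1-\frac{\sigma^2}{v_*}\Big)Y_k+2g^2\delta .$$
As $0\le Y_n\le C$, it follows that $\tau$ is good, provided $T_0$ is large and $\delta$ is small in terms of $\varepsilon$. We fix them so. We also take $T_0$ large enough that $(0,V^{T_0}(\sigma^2))\in\mathcal B$, which makes time $0$ good.

Now let $t_0$ be good and $t_0+T_1<k\le t_0+2T_1+T_0+1$. By Lemma A.3, we can fix $T_1$ so large that at time $t_0$
$$|\langle\psi_{v_k}(m_k)\rangle-\psi_{v_*}(0)|\le\delta'/2$$
for all these $k$ and each of the finitely many $\psi$. Set $T_2:=2T_1+T_0+2$. Then (10) applies to these $k$ at all $\tau\in[t_0,k)$, good or not. Since $\mathcal L\psi_v=0$, the scalar process $\langle\psi_{v_k}(m_k)\rangle$ has drift $O(N^{-1/2})$ and quadratic variation $O(1/N)$ on this interval. By the exponential martingale inequality, it moves by at most $\delta'/2$, except with probability $e^{-cN}$.

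Hence all $\tau\in[t_0+T_1,t_0+2T_1]$ are good, except with probability $Ce^{-cN}$. Restart the argument at $t_0+T_1,\ t_0+2T_1,\dots$, take a union bound, and decrease $c$. ∎

### A.4 Covariance forecasts

Let $\Lambda_k:=\operatorname{diag}\Lambda(S_k)$. The forecasts of the remaining covariances of $z_k$ and $h_k$ are $\mathcal C_k$ and $\mathcal D_k$, defined by
$$\mathcal C_n:=(n-\tau)\Sigma,\qquad\mathcal D_k:=K_k\mathcal C_kK_k+\Lambda_k,\qquad\mathcal C_{k+1}:=J\mathcal D_kJ^\top+\Sigma.\tag{13}$$
Since $\Lambda(m,0)=0$, we have $\mathcal D_k(k)=0$. In particular, these processes are continuous across integer times.

For $n\le t\le k$, let $Q_k:=K_kJ\cdots K_{t+1}J$, with $Q_t=I$, and set
$$\mathcal X_k:=Q_k\mathcal D_t,\qquad\mathcal Y_k:=\min(1,t-\tau)\,Q_kK_tU.$$
Both vanish at $\tau=t$.

**Lemma A.6.** *At good times,*
$$\operatorname{drift}\mathcal X_k=-K_k\Gamma_{kt}K_t+O(w_k),\qquad\operatorname{drift}\mathcal Y_k=-\mathbf 1_{\{n=t\}}Q_kK_tU+O(w_k).\tag{14}$$
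*If also $t>n$, then*
$$\mathcal X_k=A^{k-t}\Omega^{\rm lin}+O(\sqrt Nw_t),\qquad\mathcal Y_k=\kappa A^{k-t}U+O(\sqrt Nw_t).\tag{15}$$

*Proof.* Call $M$ *flat with mean $\mu$* if $\|M\|+|\mu|+\|M-\mu I\|_\flat\le C$.

*Step 1: flatness.* For $j<k$, let $P_{kj}:=\Pi_{k,j+1}J$, which is a word. Unrolling (13),
$$\mathcal C_k=\sum_{j=n}^k\min(1,j-\tau)\,\Pi_{kj}\Sigma\Pi_{kj}^\top+\sum_{j=n}^{k-1}P_{kj}\Lambda_jP_{kj}^\top .$$
This is a combination of words with bounded coefficients and at most two words of each length. So $\mathcal C_k$ is flat by (8) and Lemma A.2. The corresponding combination $\mu_k$ of the means satisfies $\mu_n=v_n$ and
$$\mu_{k+1}=g^2\langle K_k^2\rangle\mu_k+g^2\langle\Lambda_k\rangle+\sigma^2.$$
The sequence $v_k$ satisfies the same recursion, so $\mathcal C_k$ has mean $v_k$. The same expansion shows that $P_{kj}K_j\mathcal C_j$ is flat.

*Step 2: cross-variations.* Let $D=\operatorname{diag}f(S_j)$, with $f$ a test function and $n\le j\le k$. Put $D':=\operatorname{diag}\partial_mf(S_j)$ and $K_k':=\operatorname{diag}\varphi''_{v_k}(m_k)$. If $M$ is flat with mean $\mu$, then (10) and $\|M\circ E\|_F\le\|M\|\|E\|_F$ give
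$$dK_k\,M\,dD=\big[K_k'(M\circ\Gamma_{kj})D'+O(w_k)\big]d\tau .$$
For any matrices $E,F$, Cauchy–Schwarz gives
$$\|(\mu I+E)\circ(\gamma I+F)-\mu\gamma I\|_F\le|\mu|\|F\|_\flat+|\gamma|\|E\|_\flat+\|E\|_\flat\|F\|_\flat .$$
Since $\Gamma_{kj}$ is a word with mean $\delta_{kj}\gamma_k$, Lemma A.2 yields
$$dK_k\,M\,dD=\big[\delta_{kj}\,\mu\gamma_kK_k'D'+O(w_k)\big]d\tau.\tag{16}$$

The martingale part of $d\mathcal C_k$ is that of
$$\sum_{j=n}^{k-1}P_{kj}\big(dK_j\,\mathcal C_jK_j+K_j\mathcal C_j\,dK_j+d\Lambda_j\big)P_{kj}^\top.$$
This consists of at most $3(k-n)$ terms $M\,dD\,M'$. In each, $D\in\{K_j,\Lambda_j\}$ with $j<k$, the matrix $M\in\{P_{kj},P_{kj}K_j\mathcal C_j\}$ is flat, and $\|M'\|\le C$. For $k>t$, the martingale parts of $J\mathcal X_{k-1}=P_{kt}\mathcal D_t$ and of $J\mathcal Y_{k-1}$ have the same form, because $P_{kt}K_tP_{tj}=P_{kj}$. By (16),
$$dK_k\,d\mathcal C_k,\qquad dK_k\,J\,d\mathcal X_{k-1},\qquad dK_k\,J\,d\mathcal Y_{k-1}\qquad\text{are all }O(w_k)\,d\tau.\tag{17}$$

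*Step 3: drifts.* By (6) and (10), the drift of $K_k$ is $O(w_k)$ and the drift of $\Lambda_k$ is $-v_k\gamma_k(K_k')^2+O(w_k)$. By (16) and Step 1,
$$dK_k\,\mathcal C_k\,dK_k=[v_k\gamma_k(K_k')^2+O(w_k)]\,d\tau.$$
These two leading terms cancel in $d\mathcal D_k$. Together with (17), this gives
$$\operatorname{drift}\mathcal D_k=K_k(\operatorname{drift}\mathcal C_k)K_k+O(w_k).$$
We also have $\operatorname{drift}\mathcal C_n=-\Sigma=-\Gamma_{nn}$ and $\operatorname{drift}\mathcal C_{k+1}=J(\operatorname{drift}\mathcal D_k)J^\top$. Iterating, and summing the errors with (8), we obtain $\operatorname{drift}\mathcal D_t=-K_t\Gamma_{tt}K_t+O(w_t)$.

This proves (14) for $\mathcal X_t$, and the case of $\mathcal Y_t$ is immediate. For $k>t$, (17) gives
$$\operatorname{drift}\mathcal X_k=K_kJ\operatorname{drift}\mathcal X_{k-1}+O(w_k),$$
and likewise for $\mathcal Y_k$. Since $Q_kK_tB_t=K_kB_k$, another use of (8) proves (14).

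*Step 4: long-range values.* By Lemma A.3, $K_j=\kappa I+O(\sqrt Nw_j)$ and $\Lambda_j=s^2I+O(\sqrt Nw_j)$. Hence, for $j>n$,
$$\mathcal D_j-\Omega^{\rm lin}=A(\mathcal D_{j-1}-\Omega^{\rm lin})A^\top+O(\sqrt Nw_j).$$
As $\|\mathcal D_n-\Omega^{\rm lin}\|\le C$, this gives $\mathcal D_t=\Omega^{\rm lin}+O(\sqrt Nw_t)$. Telescoping with (8) gives $Q_k=A^{k-t}+O(\sqrt Nw_t)$, and (15) follows. ∎

### A.5 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Fix an integer $L$ of order $\log N$ with $\sqrt N\rho^{L-1}\le1$. Let $t_0$ be a good integer time and write $\mathbb E_0:=\mathbb E[\,\cdot\mid\mathcal F_{t_0}]$. We prove (3) for $\mathbb E_0$ whenever $t_0+T_1+L\le t\le t+\ell\le t_0+e^{cN}$. The first part of the theorem is the case $t_0=0$.

We only use forecasts with horizon $k-n\le2L$. The first two derivatives of $\Psi^{k-n}$ are then at most $C^LN^C$, which is polynomial in $N$. Thus $f(S_k)$, $\mathcal X_k$, $\mathcal Y_k$ and their Itô coefficients have deterministic polynomial bounds at all times. All stochastic integrals below are therefore martingales. By Lemma A.5, the times that are not good contribute at most $N^Ce^{-cN}$ to every expectation.

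*Representation.* Let $r\ge t_0+T_1$ be an integer and $r+L\le k\le r+2L$. Apply (10) to $f=\varphi_v$, for which $f(S_k(k))=h_k$. If $r$ is good, then $|f(S_k(r))|\le C\sqrt N\rho^{L-1}\le C$. Since also $\int_r^kw_k\,d\tau\le C$, we obtain
$$h_k=\mathcal M_k+e_k,\qquad\mathcal M_k:=\int_r^k\mathbf 1_{\rm good}\,K_kB_k\,d\beta,\qquad\mathbb E_0|e_k|^2\le C.\tag{18}$$
Itô's isometry and (8) give $\|\mathbb E_0\mathcal M_k\mathcal M_k^\top\|\le C$. For any random vectors $e,y$, applying Cauchy–Schwarz to each row gives
$$\|\mathbb E_0\,ey^\top\|_F^2\le\mathbb E_0|e|^2\,\|\mathbb E_0\,yy^\top\|.\tag{19}$$

*Lags $\ell\le L$.* Take $r=t-L$ and $k=t+\ell$. We use (18) and (19) with Itô's isometry, then (14) with $\mathcal X_k(t)=0$, and finally (15):
$$\mathbb E_0h_kh_t^\top=\mathbb E_0\int_r^t\mathbf 1_{\rm good}K_k\Gamma_{kt}K_t\,d\tau+O(1)=\mathbb E_0\mathcal X_k(r)+O(1)=A^\ell\Omega^{\rm lin}+O(1).$$
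Since $u_t=\int_{t-1}^t(I_d,0)\,d\beta$, the same steps give
$$\mathbb E_0h_ku_t^\top=\mathbb E_0\int_{t-1}^t\mathbf 1_{\rm good}Q_kK_tU\,d\tau+O(1)=\mathbb E_0\mathcal Y_k(r)+O(1)=\kappa A^\ell U+O(1).$$

*Lags $\ell>L$.* Take $k=t+\ell$ and $r=k-L>t$. Then $\mathcal M_k$ is orthogonal to $h_t$ and $u_t$. The case $\ell=0$ gives $\|\mathbb E_0h_th_t^\top\|\le C$, so both covariances are $O(1)$ by (19). The matrices $A^\ell\Omega^{\rm lin}$ and $\kappa A^\ell U$ are $O(\sqrt N\rho^L)=O(1)$ as well.

*All times under (4).* With probability $1-e^{-cN}$ we have $\|J\|\,\|\varphi'_{\sigma^2}\|_\infty\le\rho$. For $k>n$ we have $v_k\ge\sigma^2$, and hence $|m_{k+1}|\le\rho|m_k|$. Moreover, $|m_{n+1}|\le C\sqrt N$ and $v_{k+1}=V(v_k)+O(|m_k|/\sqrt N)$.

By Assumption 2.2 and compactness, the iterates of $V$ converge to $v_*$ uniformly on $[0,v_{\max}]$. Choose $T'$ such that $V^{T'}$ maps this interval to within $\varepsilon/2$ of $v_*$. If $T_0$ is large enough, then $|m_k|/\sqrt N$ is so small during the last $T'$ steps that $S_{n+T_0}\in\mathcal B$, whatever $S_n$ is. So every time is good, for every initial state. The argument above then needs no upper bound on $t+\ell$. Averaging over the initial state gives the claim for stationary laws. ∎

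*Proof of Corollary 3.2.* Put $L':=L+T_1$ and $F_j:=\mathbb E[h_jh_j^\top\mid\mathcal F_{j-L'}]$. The time $j-L'$ is good except with probability $e^{-cN}$. The conditional form of (3) proved above therefore gives $\mathbb E\|F_j-\Omega^{\rm lin}\|_F^2\le C$.

The matrices $h_jh_j^\top-F_j$ have Frobenius norm at most $CN$, and two of them are orthogonal in $L^2$ if their indices differ by at least $L'$. Their average has mean squared norm at most $CN^2L'/T$. ∎

## Appendix B. Spectrum and memory

We prove Theorem 4.2. Since $\kappa\neq0$, we have $\theta>0$, $\nu>0$ and $\Omega^{\rm lin}\succeq\nu I$.

### B.1 Reduction to the linear network

By (3), parts (a) and (c) reduce directly to the same statements for $\Omega^{\rm lin}$.

For (b), least squares gives $d\,\mathsf{MF}_t(k)=\operatorname{Tr}\Phi_k^\top\Omega_t^+\Phi_k$, where $\Phi_k:=\mathbb Eh_tu_{t-k}^\top$. Let $\Phi$ be any concatenation of distinct $\Phi_k$. The inputs are white, so $\Phi\Phi^\top\preceq\Omega_t$. Hence each eigenvector of $\Omega_t$ contributes at most $1$ to $\operatorname{Tr}\Phi^\top\Omega_t^+\Phi$.

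By (3) and the Hoffman–Wielandt inequality, at most $C$ eigenvalues of $\Omega_t$ lie below $\nu/2$. With $f(x):=1/\max(x,\nu/2)$, it follows that
$$\operatorname{Tr}\Phi^\top\Omega_t^+\Phi=\operatorname{Tr}\Phi^\top f(\Omega_t)\Phi+O(1).\tag{20}$$
As $f$ is Lipschitz, $\|f(\Omega_t)-(\Omega^{\rm lin})^{-1}\|_F\le C$. For fixed $k$, (3) now gives
$$\mathsf{MF}_t(k)=\frac{\kappa^2}d\operatorname{Tr}(A^kU)^\top(\Omega^{\rm lin})^{-1}A^kU+O(N^{-1/2}).\tag{21}$$

For the large lags, Bessel's inequality and (18) give, for fixed $k_0$,
$$\sum_{k\ge k_0}\|\Phi_k\|_F^2\le\mathbb E\big|\mathbb E[h_t\mid\mathcal F_{t-k_0}]\big|^2\le CN\rho^{k_0}+C.$$
By (20), the lags $k\ge k_0$ contribute at most $C\rho^{k_0}+C/N$ to $\mathsf{MC}_t/N$. The limit of the capacity may therefore be computed term by term.

### B.2 Independent weights at each lag

Let $\Omega^{(r)}$ be the sum of the terms $k\le r$ in (2). Then $\|\Omega^{\rm lin}-\Omega^{(r)}\|\le C\rho^r$.

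Consider a normalized trace of a product of matrices of the form $A^k(A^k)^\top$ and $A^kUU^\top(A^k)^\top$. By the Wick expansion for Gaussian matrices [28], it converges in probability to a sum over non-crossing pairings that match $J$ with $J^\top$ and $U$ with $U^\top$. The weight of a pairing depends only on the pairing and on the variances and aspect ratios.

Read the product as a lattice path, with $J$ an up-step and $J^\top$ a down-step. The letters between two paired letters are paired among themselves, so they include equally many up-steps and down-steps. Paired letters therefore lie at the same height. It follows that the limit is unchanged if $A^k$ and $A^kU$ are replaced by $A_1\cdots A_k$ and $A_1\cdots A_kU_k$, where the $A_j$ and $U_j$ are independent copies of $A$ and $U$.

For fixed $r$, the spectrum of $\Omega^{(r)}$ lies in $[\nu,C_r]$ with high probability in both models. By polynomial approximation, for $\lambda\ge0$ and $k\le r$ the limits
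$$G^{(r)}(\lambda):=\lim\langle(\Omega^{(r)}+\lambda)^{-1}\rangle,\qquad F_k^{(r)}(\lambda):=\lim\frac{\kappa^2}d\operatorname{Tr}(A^kU)^\top(\Omega^{(r)}+\lambda)^{-1}A^kU$$
exist and agree in the two models. As $r\to\infty$ they converge, uniformly in $\lambda\ge0$, to the corresponding limits $G$ and $F_k$ for $\Omega^{\rm lin}$.

### B.3 The recursion

We use the anisotropic Marchenko–Pastur law ([29]; see also [22, Theorem 3.3]) in the following form. Let $X$ be an $N\times N'$ matrix with independent $\mathcal N(0,1/N)$ entries, where $N'\asymp N$. Let $\mathsf T\succeq0$ and $\mathsf P$ be matrices of bounded norm that are independent of $X$, and let $z>0$. Then, with $x:=\langle(X\mathsf TX^\top+z)^{-1}\rangle$,
$$\frac1N\operatorname{Tr}\mathsf P\Big[X^\top(X\mathsf TX^\top+z)^{-1}X-x(I+x\mathsf T)^{-1}\Big]\to0\tag{22}$$
in probability. For $\mathsf T\succeq cI$ this is a rearrangement of the usual equivalent $z(\mathsf T^{1/2}X^\top X\mathsf T^{1/2}+z)^{-1}\approx(I+x\mathsf T)^{-1}$. The general case follows by continuity in $\mathsf T$.

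In the model with independent weights, write $\kappa U_0=\sqrt{\omega N/d}\,X_1$, $A_1=\sqrt\theta\,X_2$ and $X=(X_1,X_2)$. Then
$$\Omega^{(r)}=\nu I+X\mathsf TX^\top,\qquad \mathsf T=\operatorname{diag}\big(\tfrac{\omega N}dI_d,\ \theta\,\Omega'\big),\tag{23}$$
where $\Omega'$ is a copy of $\Omega^{(r-1)}$ that is independent of $X$. We apply (22) with $z=\lambda+\nu$ and let first $N$ and then $r$ tend to infinity. Put $x=G(\lambda)$ and $\lambda'=1/(\theta x)$, so that $\theta x(I+\theta x\Omega')^{-1}=(\Omega'+\lambda')^{-1}$.

Choosing $\mathsf P=\mathsf T$ gives
$$1-(\lambda+\nu)x=\frac{\alpha\omega x}{\alpha+\omega x}+1-\lambda'G(\lambda').\tag{24}$$
Choosing $\mathsf P=\operatorname{diag}(I_d,0)$, and then $\mathsf P=\operatorname{diag}(0,\Phi'\Phi'^\top)$ with $\Phi'=\kappa A_2\cdots A_{k+1}U_{k+1}$, gives
$$F_0(\lambda)=\frac{\omega x}{\alpha+\omega x},\qquad F_{k+1}(\lambda)=F_k(\lambda').\tag{25}$$

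Now define $\lambda_0:=\lambda$, $x_k:=G(\lambda_k)$, $\lambda_{k+1}:=1/(\theta x_k)$ and $y_k:=\lambda_kx_k$. By (24), these satisfy (5). Since $x_k\le1/(\lambda_k+\nu)$, we have $\lambda_{k+1}\ge(\lambda_k+\nu)/\theta$. Thus $\lambda_k\to\infty$ and $y_k=\lambda_kG(\lambda_k)\to1$, which proves existence.

In (5), every $x_k$ and every increment $y_{k+1}-y_k$ is strictly increasing in $x_0$. So at most one $x_0$ gives $y_k\to1$. This proves uniqueness and part (a).

Part (b) follows from (21), (25) and the identity
$$\sum_{k\ge0}\Big(\nu x_k+\frac{\alpha\omega x_k}{\alpha+\omega x_k}\Big)=1\qquad(\lambda=0).$$

For (c), let $\mathsf m_1$ and $\mathsf m_2$ be the limits of $\langle\Omega^{\rm lin}\rangle$ and $\langle(\Omega^{\rm lin})^2\rangle$. Up to $o(1)$, the spectral distribution of $X\mathsf TX^\top$ has mean $N^{-1}\operatorname{Tr}\mathsf T$ and variance $N^{-1}\operatorname{Tr}\mathsf T^2$. Hence (23) gives
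$$\mathsf m_1=\nu+\omega+\theta\,\mathsf m_1,\qquad \mathsf m_2-\mathsf m_1^2=\omega^2/\alpha+\theta^2\mathsf m_2 .$$
Since $\nu+\omega=\kappa^2\sigma^2+s^2=(1-\theta)q$, we obtain $\mathsf m_1=q$ and $\mathsf m_2=(q^2+\omega^2/\alpha)/(1-\theta^2)$. This proves (c). ∎
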